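# Learning Higher-Order Priors: A Tower Law for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order probabilistic programs can express a prior over classifiers, a prior over such priors, and so on to any order $k$. We determine how much data is needed to learn such a program well enough to transfer to a new task. For $q$ classifiers and every $k\ge3$, the number $M$ of top-level draws needed to come within $\varepsilon$ of the best achievable PAC-Bayes complexity satisfies
$$\underbrace{\log\cdots\log}_{k-1}M=\frac{q-1}{2}\log\frac1\varepsilon+O\Big(q\log\log\frac1\varepsilon\Big),$$
uniformly in $k$. For test error, the cost is a tower of exponentials of height $k$ in the VC dimension. We also give a formula for the minimax regret on any tree of tasks with branching numbers $n_1,\dots,n_k$. It is accurate up to an additive constant and a polylogarithmic change in $q$, and it has a threshold where $\sum_j(\log n_j)/(n_1\cdots n_{j-1})$ reaches $\log q$. Consequently, the top-level prior becomes irrelevant with depth, for all finite classes, exactly when this series diverges. On a binary tree it matters at every depth, even with two classifiers.

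## 1 Introduction

PAC-Bayes meta-learning uses past tasks to choose the prior for a new task [1,14], following the programme of learning to learn [2]. Warrell and Gerstein [20] place this in a hierarchy of types $F_0,F_1,F_2,\dots$, in which $F_0$ contains classifiers and each later type contains distributions over the previous one. They propose to learn programs of unrestricted form at the higher types. Their bounds hold whatever is learned, which leaves open whether a good program can be learned at all. The question is an old one in hierarchical Bayes. Good [10] suggested that imprecision in a prior matters less the higher its type, and Goel and DeGroot [8] showed, for several measures of information, that the data say less about each successive hyperparameter.

Earlier results concern the first two orders. Yang, Hanneke and Carbonell [21,22] learn an arbitrary prior over a VC class, which is order one. With two classifiers, order two is empirical Bayes for binomial mixtures [15,19]. In its Poisson analogue, a single fixed prior over priors is nearly optimal [3]. Recovering a law of random measures in a transport metric is known to be slow [4,13]. This does not settle the cost of transfer, since a learner may predict well without recovering the law. We know of no minimax result for transfer at general order.

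We give such results for all orders. Theorem 1 determines the regret for any arrangement of the tasks, and shows that in the worst case one can do little better than to select a single level and ignore those above it. Theorem 2 shows that each additional order costs exactly one additional exponential, and identifies the leading constant at the top of the tower. With two classifiers, orders one and two need polynomially many draws, order three needs $\exp(\varepsilon^{-1/2+o(1)})$, and order four needs $\exp\exp(\varepsilon^{-1/2+o(1)})$. Theorem 3 proves a tower law for test error, so the difficulty cannot be removed by changing the generalization bound.

Several ingredients are borrowed. The series in our threshold, and the counting of orbits under tree automorphisms, occur in Vershik's theory of filtrations [18] and in the standardness criterion for split-word processes [5]. Our upper bounds use the Dirichlet mixture of [6], the averaged predictive distribution of [23], and local moment matching. Our lower bounds apply random coding to a finite, iterated version of the nested Dirichlet process [16]. The main step is to show that knowing such a program gives a predictive advantage which survives any number of levels and cannot be acquired from samples.

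Section 2 fixes notation, and Section 3 proves the three theorems. Section 4 applies them to deep hierarchies and to short programs. Two lemmas on multinomial mixtures are proved in the appendices.

## 2 Preliminaries: Programs and Task Trees

Logarithms are natural, $\exp^{(r)}$ and $\log^{(r)}$ are $r$-fold iterates, and $H$ is Shannon entropy. The letters $c,C$ denote positive universal constants, which may change from line to line.

**Types.** Let $F_0$ be a set of $q\ge2$ classifiers, and put $L=\log q$. As in [20], $F_j$ is the set of finitely supported distributions over $F_{j-1}$. We call its members *programs of order $j$*.

**Task trees.** A *shape* is a sequence $\mathbf n=(n_1,\dots,n_k)$ of integers $n_j\ge2$. Put $N_0=1$ and $N_j=n_1\cdots n_j$, so that $\sum_j1/N_{j-1}\le2$. Running $f_0\in F_0$ returns $f_0$. Running $f_j\in F_j$ draws $n_j$ independent programs from $f_j$ and runs each of them.

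A run of $f_k$ thus gives a tree with its root at level $k$ and $N_k$ leaves at level 0. Each leaf $t$ is a task, with target classifier $X_t$. A *family* is the set of leaves below a node at level 1. The first leaf, $\star$, is the new task, and $X_-$ lists the classifiers at all other leaves. We write $T_j$ for the subtree below the level-$j$ ancestor of $\star$.

**Transfer bounds.** Suppose a prior $\pi\in F_1$ is chosen from $X_-$, and the new task supplies a sample $S$ of size $m$. For fixed $\lambda>0$, the transfer bound used in [20] states that with probability at least $1-\delta$, for all posteriors $\rho$,
$$R(\rho)\le R(\rho,S)+\frac1\lambda\Big[\mathrm{KL}(\rho,\pi)+\log\frac1\delta+\frac{\lambda^2}{m}\Big].\tag{1}$$
Here $R(\rho)$ and $R(\rho,S)$ are the true and empirical Gibbs risks. For the posterior concentrated on $X_\star$, the complexity term is $-\log\pi(X_\star)$. An oracle that knows $f_k$ minimizes its expectation by using the conditional law of $X_\star$, and attains $H_{f_k}(X_\star\mid X_-)$.

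## 3 Learning Higher-order Priors

We measure the complexity lost by not knowing the program.

**Definition 1** (Regret and Sample Complexity). *The regret of a shape is*
$$\mathrm{Reg}(q,\mathbf n)=\inf_{\hat\pi}\ \sup_{f_k\in F_k}\Big\{\mathbb E[-\log\hat\pi(X_\star)]-H_{f_k}(X_\star\mid X_-)\Big\},$$
*where $\hat\pi\in F_1$ is any function of $X_-$. The sample complexity $M_k(q,\varepsilon)$ is the least $n_k$ such that $\mathrm{Reg}(q,\mathbf n)\le\varepsilon$ for all $n_1,\dots,n_{k-1}$.*

Given $f_k$, the subtrees of the root are independent. Hence the oracle's loss does not depend on $n_k$, and the regret is nonincreasing in $n_k$. We first set out one tool for upper bounds and one for lower bounds.

**Learning at a single level.** Write $Q_{f_j}$ for the law of the $N_{j-1}$ leaves obtained by drawing one program from $f_j$ and running it.

**Lemma 1** (Single-level Learner). *Fix $j$ and laws $\nu_1,\dots,\nu_K$ on $F_0^{N_{j-1}}$. Suppose that every $Q_{f_j}$ satisfies $\mathrm{KL}(Q_{f_j},\nu_w)\le\eta$ for some mixture $\nu_w=\sum_aw_a\nu_a$. Then*
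$$\mathrm{Reg}(q,\mathbf n)\le\eta+\frac1{n_j}\log\binom{n_j+K-1}{n_j}\le\eta+2\sqrt{K/n_j}.$$

*Proof.* Put $n=n_j$ and $b=\binom{n+K-1}{n}$. Let $\bar\nu=\int\nu_v^{\otimes n}\,dv$, with $v$ uniform on the simplex. For counts $r_1+\dots+r_K=n$ and any $w$,
$$\int\prod_av_a^{r_a}\,dv=\frac1b\cdot\frac{\prod_ar_a!}{n!}\ge\frac1b\prod_aw_a^{r_a}.$$
Expanding the products gives $\bar\nu\ge\nu_w^{\otimes n}/b$.

Condition on the program $f_j$ at the root of $T_j$. Then $T_{j-1}$ and its $n-1$ siblings are independent with law $Q=Q_{f_j}$, and $\mathrm{KL}(Q^{\otimes n},\bar\nu)\le n\eta+\log b$. Let $\hat Q$ be the average, over $i=0,\dots,n-1$, of the predictive law of $\bar\nu$ given the first $i$ siblings. The chain rule and convexity give $\mathbb E\,\mathrm{KL}(Q,\hat Q)\le\eta+(\log b)/n$.

Let $\hat\pi$ be the conditional law of $X_\star$ under $\hat Q$, given the other leaves of $T_{j-1}$. Its expected loss exceeds that of the conditional law under $Q$ by at most $\mathbb E\,\mathrm{KL}(Q,\hat Q)$. The conditional law under $Q$ has loss $H(X_\star\mid X_-,f_j)\le H(X_\star\mid X_-)$. This proves the first inequality. The second follows from
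$$\binom{n+K}{n}=\sum_i\binom ni\binom Ki\le\sum_i\frac{(nK)^i}{i!^2}\le e^{2\sqrt{nK}}.\qquad\square$$

Let $O_j$ be the number of orbits of $F_0^{N_j}$ under automorphisms of $T_j$. An orbit at level $j$ is a multiset of $n_j$ orbits at level $j-1$, so $O_0=q$ and $O_j=\binom{n_j+O_{j-1}-1}{n_j}$. Each $Q_{f_j}$ is invariant under automorphisms, and so is a mixture of the uniform laws on $O_{j-1}$ orbits. Lemma 1 therefore gives, for every $j$,
$$\mathrm{Reg}(q,\mathbf n)\le\frac{\log O_j}{n_j}\le2\sqrt{O_{j-1}/n_j}.\tag{2}$$

**Random libraries.** A *library* is a second tree of depth $k$, in which each node at level $j$ has $B_j$ children and each leaf $v$ carries a classifier $\omega(v)$. Each internal node defines a program, which returns the program of a uniformly chosen child.

To run the program at the root, give each task-tree node at level $j-1$ an independent uniform *index* in $\{1,\dots,B_j\}$. The indices define an *address map* $\alpha$ from the task tree to the library, and $X_t=\omega(\alpha(t))$. The entropy of $\alpha$ is $N_k\Delta'_k$, where
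$$\Delta'_j=\sum_{i\le j}\frac{\log B_i}{N_{i-1}}.$$
If $\omega$ is random, replacing the supremum in Definition 1 by an average gives
$$\mathrm{Reg}(q,\mathbf n)\ge H(X_\star\mid X_-)-H(X_\star\mid X_-,\omega).\tag{3}$$

Call a leaf *spoiled* if it, or one of its ancestors, has the same index as a sibling. This has probability at most $\sum_jn_j/B_j$. An unspoiled leaf shares its address with no other leaf.

### 3.1 The Regret of an Arbitrary Shape

For a shape $\mathbf n$, define
$$\Delta_j=\sum_{i\le j}\frac{\log n_i}{N_{i-1}},\qquad\Phi(x)=\min_{1\le j\le k}N_{j-1}\,(x-\Delta_j)_+.$$

**Theorem 1** (Regret Formula). *For all $q\ge2$, all $k\ge1$ and all shapes,*
$$\Phi(L-4\log L-7)-3\ \le\ \mathrm{Reg}(q,\mathbf n)\ \le\ \max\{\Phi(L+4),\,2\}.\tag{4}$$
*Further, if $\Delta_k\ge L+6$, then $\mathrm{Reg}(q,\mathbf n)\le4e^{-(\Delta_k-L)/4}$.*

*Proof.* **Upper bounds.** Suppose that $n_j\le\kappa O_{j-1}$ for all $j$. Then $\log O_j\le n_j\log\big(e(1+\kappa)O_{j-1}/n_j\big)$. Dividing by $N_j$ and iterating gives
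$$0\le\frac{\log O_j}{N_j}\le L-\Delta_j+2\log\big(e(1+\kappa)\big).\tag{5}$$
If the supposition holds with $\kappa=1$, Eqs. 2 and 5 give $\mathrm{Reg}\le\Phi(L+4)$. If it fails, Eq. 2 gives $\mathrm{Reg}\le2$.

For the last claim, put $\varepsilon=4e^{-(\Delta_k-L)/4}\le1$ and suppose that $\mathrm{Reg}>\varepsilon$. By Eq. 2 we may take $\kappa=4/\varepsilon^2$. Since $5e<16$, Eq. 5 then gives $\Delta_k-L\le2\log(5e/\varepsilon^2)<\Delta_k-L$, a contradiction.

**The learner's loss.** For the lower bound, put $L'=L-4\log L-7$ and $\phi=\Phi(L')$. We may assume $\phi>0$, which implies $L\ge2$ and $\phi\le L$. Take a library with $B_j=2^j\lceil L^2\rceil n_j$ and independent uniform labels. A leaf is spoiled with probability at most $L^{-2}$, and
$$\Delta'_j-\Delta_j\le\sum_{i\ge1}2^{1-i}\log\big(2^i\lceil L^2\rceil\big)\le4\log L+4.\tag{6}$$
Given an address map for which $\star$ is unspoiled, $X_\star$ is uniform and independent of $X_-$. Hence
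$$H(X_\star\mid X_-)\ge L-1/L.\tag{7}$$

**Few leaves are spoiled at any scale.** Let $\mathcal G$ be the event that, for every $0\le j\le k$, at most $N_j/L$ leaves of $T_j$ are spoiled. Consider all subtrees in which the spoiled fraction exceeds $1/L$. The maximal ones are disjoint, so together they contain at most $L$ times as many leaves as are spoiled. The event $\mathcal G$ fails exactly when $\star$ lies in one of them. By symmetry among the leaves,
$$\mathbb P(\mathcal G^c)\le L\cdot\mathbb P(\star\text{ is spoiled})\le1/L.$$

**The oracle's list.** A *match* consists of a set $U$ of leaves containing $\star$, and a map $\psi$ from $U$ and its ancestors into the library, such that:

- $\psi$ is injective and preserves levels and parents;
- $|U\cap T_j|\ge(1-1/L)N_j$ for all $j$;
- $\omega(\psi(t))=X_t$ for all $t\in U\setminus\{\star\}$.

Let $\mathcal L$ be the set of values $\omega(\psi(\star))$ over all matches. It is a function of $(\omega,X_-)$. On $\mathcal G$, the unspoiled leaves and the map $\alpha$ form a match, so $X_\star\in\mathcal L$.

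We have $|\mathcal L|\le1+Z$, where $Z$ is the number of addresses $\psi(\star)\ne\alpha(\star)$ that arise from matches. For such a match, let $j$ be largest such that $\psi$ and $\alpha$ differ at the root of $T_{j-1}$. Given $\alpha$, the restriction of $(U,\psi)$ to $T_{j-1}$ has at most
$$2^{N_{j-1}}\prod_{i\le j}B_i^{N_{j-1}/N_{i-1}}=2^{N_{j-1}}e^{N_{j-1}\Delta'_j}$$
possible values.

Each of these maps injectively into a library subtree that is disjoint from $\alpha(T_{j-1})$. Its labels therefore agree with the data with probability $q^{1-|U\cap T_{j-1}|}\le q\,e^{-(L-1)N_{j-1}}$. By Eq. 6, $L-2-\Delta'_j\ge L'-\Delta_j+1$, and so
$$\mathbb EZ\le q\sum_je^{-N_{j-1}(L-2-\Delta'_j)}\le qe^{-\phi}\sum_je^{-N_{j-1}}\le qe^{-\phi}.$$

Predict with the equal mixture of the uniform laws on $\mathcal L$ and on $F_0$, using the latter alone if $\mathcal L$ is empty. By Jensen's inequality and $qe^{-\phi}\ge1$,
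$$H(X_\star\mid X_-,\omega)\le\log2+\log(1+\mathbb EZ)+L\,\mathbb P(\mathcal G^c)\le L-\phi+2\log2+1.$$
Together with Eqs. 3 and 7, this gives $\mathrm{Reg}\ge\phi-3$. $\square$

The formula has a simple reading. Each leaf can carry $L$ nats about the program that produced it. The order of the $n_j$ children of a node carries nothing, which removes about $\log n_j$ nats per child, or $(\log n_j)/N_{j-1}$ per leaf. While any information is left over, a program can use it to identify the new task to the oracle in a code that the learner has never seen.

### 3.2 The Tower Law

For fixed $q$ and small $\varepsilon$, orbit counting is too crude, because nearby counts within a family cannot be told apart. The next two lemmas, proved in the appendices, supply the correct resolution. Write $\ell=\log(1/\varepsilon)$.

**Lemma 2** (Covering Multinomial Mixtures). *For each $A\ge1$ there is $C_A$ with the following property. If $\ell\ge2$ and $n_1\le Aq\ell/\varepsilon$, there are $K$ laws $\nu_a$ on $F_0^{n_1}$, with*
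$$\log\log K\le\tfrac{q-1}2\,\ell+C_A\,q\log\ell,$$
*such that $\min_a\mathrm{KL}(Q_{f_2},\nu_a)\le e^{-Aq\ell}$ for every $f_2\in F_2$.*

**Lemma 3** (Hiding a Family's Prior). *There are universal $c_0,c_1>0$ such that, if $k\ge3$, $n_1\ge16q$ is even, and $4n_2\le(c_0n_1/q)^{(q-1)/2}$, then*
$$\mathrm{Reg}(q,\mathbf n)\ge\frac{c_1q}{n_1}-2\sum_{j=3}^k\frac{\log(2^jn_j)}{N_{j-1}}.$$

**Theorem 2** (Tower Law for PAC-Bayes Complexity). *There are universal $C,\varepsilon_0>0$ such that, for all $k\ge3$, $q\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{q-1}2\,\ell-Cq\ \le\ \log^{(k-1)}M_k(q,\varepsilon)\ \le\ \frac{q-1}2\,\ell+Cq\log\ell.$$

*Proof.* **Upper bound.** We suppose that a shape has $\mathrm{Reg}>\varepsilon$, and bound each $n_j$ in turn. Since $\log O_1\le q\log\big(e(1+n_1/q)\big)$, Eq. 2 at level 1 gives $n_1\le Cq\ell/\varepsilon$, and hence $\log O_1\le Cq\ell$. At level 2 it gives $n_2<4O_1/\varepsilon^2$. Thus, for a universal $A$,
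$$n_1\le Aq\ell/\varepsilon,\qquad n_2\,e^{-Aq\ell}\le\varepsilon/2.$$

Take the laws $\nu_a$ of Lemma 2. Each $Q_{f_3}$ is a mixture of laws $Q_{f_2}^{\otimes n_2}$. By joint convexity of KL, it is within $\varepsilon/2$ of a mixture of the laws $\nu_a^{\otimes n_2}$. Lemma 1 at level 3 therefore gives $n_3<16K/\varepsilon^2$.

For $j\ge4$, Eq. 2 gives $n_j<4q^{N_{j-1}}/\varepsilon^2$. Hence $N_j\le e^{hN_{j-1}}$, where $h=L+2\ell+3$. Putting $y_j=2hN_j$, we obtain $y_j\le2he^{y_{j-1}/2}\le e^{y_{j-1}}$. The bounds on $n_1,n_2,n_3$ give
$$\log\log y_3\le\tfrac{q-1}2\,\ell+Cq\log\ell.$$
So every shape with $\mathrm{Reg}>\varepsilon$ has $n_k+1\le y_k\le\exp^{(k-1)}\big(\frac{q-1}2\ell+Cq\log\ell\big)$.

**Lower bound.** Let $n_1$ be the largest even integer not exceeding $c_1q/(4\varepsilon)$, and set
$$n_2=\Big\lfloor\tfrac14(c_0n_1/q)^{(q-1)/2}\Big\rfloor,\qquad n_3=\lceil e^{c_1n_2/8}\rceil,\qquad n_j=\lceil e^{n_{j-1}}\rceil\quad(j\ge4).$$
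For small $\varepsilon_0$, Lemma 3 applies and $n_2$ exceeds any prescribed universal constant. For $j\ge4$ we have $\log(2^jn_j)\le(j+2)n_{j-1}$ and $N_{j-1}\ge2^{j-4}n_1n_2n_{j-1}$. Therefore
$$n_1\sum_{j\ge3}\frac{\log(2^jn_j)}{N_{j-1}}\le\frac{c_1}8+\frac C{n_2}\le\frac{c_1}4.$$
Lemma 3 gives $\mathrm{Reg}\ge c_1q/(2n_1)>\varepsilon$, so $M_k(q,\varepsilon)>n_k$. Finally,
$$\log^{(k-1)}n_k\ge\log(c_1n_2/8)\ge\tfrac{q-1}2\,\ell-Cq.\qquad\square$$

The first step of the proof also gives $M_1,M_2\le\varepsilon^{-Cq}$. Order three is thus the first order at which polynomially many draws do not suffice.

### 3.3 Test Error for VC Classes

We now give the learner only labelled examples, and measure its actual error. Let $F_0$ be any class of binary classifiers of VC dimension $d$ on a countable input space. As in [21], all tasks share a known input distribution $D$. Each leaf supplies $m$ independent examples, labelled by its classifier. One label of the new task is withheld and must be predicted.

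The *excess error* of a learner is its error probability minus that of the Bayes rule which knows $f_k$ and sees the same examples. Let $M_k^{\rm err}(F_0,\varepsilon)$ be the least $n_k$ such that the minimax excess error is at most $\varepsilon$ for all $D$, $m$ and $n_1,\dots,n_{k-1}$.

**Theorem 3** (Tower Law for Test Error). *For every class of VC dimension $d\ge500$, every $k\ge1$ and every $\varepsilon\le1/10$,*
$$\exp^{(k)}(d/50)\le M_k^{\rm err}(F_0,\varepsilon)\le\exp^{(k)}\big(Cd\log(d/\varepsilon)\big).$$
*Further, let $D$ be uniform on a shattered set of size $d$, and let $m\le d/4$. For every shape there is a random program $f_k$ under which every learner has average error at least $9/32$, while the Bayes rule which knows $f_k$ has error at most $(\Delta_k+6)/m$.*

*Proof.* **Lower bounds.** Take a library with $B_j=2^{j+2}n_j$, whose leaves realize independent uniform labellings of the shattered set. The leaf $\star$ is unspoiled with probability at least $3/4$. Independently, the test input differs from the other inputs of its task with probability at least $3/4$. When both events occur, the withheld label is a fair coin given the data. Every learner therefore has error at least $9/32$.

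Now fix any labelling $\omega$. Given the inputs, all $mN_k$ labels are functions of $\alpha$, so their joint conditional entropy is at most $N_k\Delta'_k$. By symmetry, each label has the same conditional entropy given the inputs and all other labels. By the chain rule, this common value is at most
$$\Delta'_k/m\le(\Delta_k+8\log2)/m\le(\Delta_k+6)/m.\tag{8}$$
The Bayes error of a binary label is at most its conditional entropy, which proves the second claim.

Take $m=\lfloor d/4\rfloor\ge125$, $n_1=\lceil e^{m/10}\rceil$ and $n_j=\lceil e^{n_{j-1}}\rceil$. Then $\Delta_k\le m/10+4$, so the excess error is at least $9/32-1/10-10/m>1/10$. Also $n_k\ge\exp^{(k)}(d/50)$, which proves the first inequality.

**Upper bound.** We use three published facts.

1. From $m-1$ examples of one task, the next label can be predicted with error at most $2d/m$ [12].
2. For $0<\eta<1$, the class $F_0$ has an $\eta$-cover in $L^1(D)$ of size at most $e(d+1)(2e/\eta)^d$ [11].
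3. Given a finite set $\mathcal N$ of laws and $n$ independent draws from any law $Q$, one can select $\hat Q\in\mathcal N$ with $\mathbb E\,\mathrm{TV}(Q,\hat Q)\le3\min_{\nu\in\mathcal N}\mathrm{TV}(Q,\nu)+C\sqrt{\log(2|\mathcal N|)/n}$ [7].

Suppose the minimax excess error exceeds $\varepsilon$. By fact 1, $m<2d/\varepsilon$. Fix $j$, condition on the program $f_j$ at the root of $T_j$, and let $Q$ be the law of the examples in $T_{j-1}$.

Round each classifier to a cover of radius $\varepsilon/(20mN_{j-1})$. This shows that $Q$ is within $\varepsilon/20$, in total variation, of a mixture of $K$ fixed laws, where by fact 2
$$\log K\le CdN_{j-1}\log(dN_{j-1}/\varepsilon).$$
These mixtures have an $\varepsilon/20$-net of size at most $(C/\varepsilon)^K$.

Apply fact 3 to the $n_j-1$ siblings of $T_{j-1}$, and predict with the Bayes rule of $\hat Q$. This loses at most $2\,\mathrm{TV}(Q,\hat Q)$ against the rule that knows $f_j$, and that rule is at least as good as the one that knows only $f_k$. Hence
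$$\varepsilon<\tfrac35\varepsilon+C\sqrt{K\log(C/\varepsilon)/(n_j-1)},$$
so $n_j\le CK\varepsilon^{-3}$.

It follows that $\log N_j\le zN_{j-1}^2$ for all $j$, where $z=Cd\log(d/\varepsilon)$. The numbers $y_j=4zN_j^2$ satisfy $y_0=4z$ and $y_j\le4ze^{y_{j-1}/2}\le e^{y_{j-1}}$. Thus $n_k+1\le\exp^{(k)}(4z)$. $\square$

## 4 Results for Particular Hierarchies

### 4.1 Deep Hierarchies

Any fixed choice of prior above the top level defines a learner. The regret therefore measures how much even the best such choice can cost. One precise reading of Good's suggestion is that this cost vanishes with depth. Theorem 1 determines when it does.

**Corollary 1** (When the Top-level Prior Matters). *Fix integers $n_1,n_2,\dots\ge2$. Then $\mathrm{Reg}(q,(n_1,\dots,n_k))\to0$ as $k\to\infty$, for every $q$, if and only if*
$$\Delta_\infty=\sum_{j\ge1}\frac{\log n_j}{n_1\cdots n_{j-1}}=\infty.$$
*If the series converges, the regret is at least $L-4\log L-\Delta_\infty-10$ at every depth.*

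*Proof.* If the series diverges, apply the last claim of Theorem 1. Otherwise apply Eq. 4, using $\Phi(x)\ge x-\Delta_\infty$. $\square$

The uniform prior has complexity $L$ without using any data. On a binary tree $\Delta_\infty=2\log2$, so for large $q$ no learner improves substantially on the worst-case regret of the uniform prior, however deep the tree.

Adding draws at the top level helps only very late. Fix $k\ge2$ and $n_1,\dots,n_{k-1}$, and let $n_k=\lceil q^a\rceil$ with $a>0$. As $q\to\infty$, Eq. 4 gives
$$\mathrm{Reg}(q,\mathbf n)/L\to\min\{1,(N_{k-1}-a)_+\}.$$

The top-level prior also continues to matter for the smallest possible class.

**Corollary 2** (Two Classifiers, Two Children). *Let $q=2$ and $n_1=\dots=n_{k-1}=2$. There is a universal $c>0$ such that, for all large $k$, the regret is at least $c$ whenever $n_k\le\exp(c2^k)$. It is at most $\varepsilon$ whenever $n_k\ge4\cdot2^{2^{k-1}}/\varepsilon^2$.*

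*Proof.* The second claim follows from Eq. 2. For the first, note that a level with $2^a$ children can be simulated by $a$ binary levels, of which the upper $a-1$ use point masses. The regret is therefore at least that of the shape $(2^a,2^b,2,\dots,2,n_k)$ with the same number of leaves.

Choose a constant $b$ so large that the binary levels subtract at most $c_12^{-a}$ in Lemma 3. Then choose a constant $a$ so large that the lemma applies. This gives $\mathrm{Reg}\ge c_12^{-a}-2^{2-k}\log(2^kn_k)$, and the claim follows. $\square$

### 4.2 Short Programs

The libraries above have long descriptions, whereas the programs trained in [20] have few parameters. A short description removes the statistical obstacle, but a computational one remains.

**Corollary 3** (Computational Hardness). *Assume that pseudorandom functions [9] exist. Let $F_0$ contain all labellings of $d$ points, let $D$ be uniform, and let $m\le d/4$. Take the binary shape of depth $k=\lceil\log_2d\rceil$. There are polynomial-time programs of order $k$, indexed by a $d$-bit key, such that on average over the key:*

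- *some learner that does not know the key has error at most $9/m$;*
- *every polynomial-time learner has error at least $9/32-o(1)$ as $d\to\infty$.*

*Proof.* In the library of Theorem 3, let $\omega$ be a pseudorandom function of the address. The experiment can be simulated in polynomial time with $N_k\le2d$ queries to $\omega$. A learner violating the second claim would therefore distinguish $\omega$ from a random function.

For the first claim, repeat the argument for Eq. 8, counting the key as part of $\alpha$. This adds at most $d\log2\le N_k$ to the joint entropy. The Bayes error is then at most $(2\log2+6+1)/m\le9/m$. $\square$

## 5 Discussion

Priors of every finite order can be learned without restricting their form, at a cost of one exponential per order. The upper bounds of Theorems 1 and 2 produce priors that can be used directly in Eq. 1. The lower bounds apply to all learners. Their proofs are unchanged if the learner also receives the source of every program drawn off the path to the new task.

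These are worst-case results. The tower arises from requiring one sample size to work for all shapes, and the shapes that attain it are very large. For a given tree the relevant statement is Theorem 1, which typically requires a number of draws exponential in the number of tasks per draw. The hierarchical grouping of tasks thus gives little help by itself. A useful guarantee for higher-order programs must draw on restrictions of their form, and Corollary 3 shows that short description length is not enough for efficient learning.

We have not closed the lower-order gap in Theorem 2, or the gap between $d$ and $d\log(d/\varepsilon)$ at the top of the tower in Theorem 3. It also remains to identify natural classes of programs that can be learned efficiently at every order.

# Appendices

## A Covering Multinomial Mixtures

We prove Lemma 2. Constants in this appendix may depend on $A$, and $|\cdot|$ is the Euclidean norm.

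*Proof.* **A net of the simplex.** Let $\delta=\sqrt{\varepsilon/q}$. Given $p\in F_1$, define
$$b(x)=\delta\big(\lfloor\sqrt{p(x)}/\delta\rfloor+1\big),\qquad g=b^2/|b|^2.$$
Then $|b-\sqrt p|\le\sqrt\varepsilon$, so $|\sqrt g-\sqrt p|\le2\sqrt\varepsilon$. Also $\sqrt p\le2\sqrt g$ pointwise. Hence
$$\chi^2(p,g)=\sum_x(\sqrt p-\sqrt g)^2\big(1+\sqrt{p/g}\big)^2\le36\varepsilon.$$

The grid cubes belonging to distinct vectors $b$ are disjoint, and lie in the shell with radii $1\pm\sqrt\varepsilon$. This shell has volume at most $(2\pi e/q)^{q/2}q2^q\sqrt\varepsilon$. Dividing by $\delta^q$ shows that at most $C^q\varepsilon^{-(q-1)/2}$ laws $g$ occur.

**Local expansion.** Put $u=p/g-1$. The density of $p^{\otimes n_1}$ with respect to $g^{\otimes n_1}$ is $\prod_i(1+u(x_i))$. Its homogeneous parts in $u$ are orthogonal in $L^2(g^{\otimes n_1})$, and the part of degree $s$ has squared norm $\binom{n_1}s\chi^2(p,g)^s$. The parts of degree greater than $r$ therefore have total squared norm at most
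$$e^{-r}(1+36e\varepsilon)^{n_1}\le\exp(-r+36eAq\ell).$$

Let $\zeta=e^{-A'q\ell}$, with $A'$ chosen below. For a suitable $r\le Cq\ell$, truncation at degree $r$ changes $p^{\otimes n_1}$ by at most $\zeta$ in $\|\cdot\|_1$. For fixed $g$, the truncated signed measure is a polynomial of degree at most $r$ in $p$. It therefore lies in a fixed space of dimension at most $\binom{r+q}q\le(C\ell)^q$.

By linearity, every $Q_{f_2}$ is within $\zeta$ of a point of norm at most 2 in one fixed space, of dimension
$$J\le(C\ell)^q\,\varepsilon^{-(q-1)/2}.$$

**From $\|\cdot\|_1$ to KL.** A maximal $\zeta$-separated set of these points has at most $(5/\zeta)^J$ members, by comparison of volumes. The corresponding laws form a $3\zeta$-net of the laws $Q_{f_2}$. Mix each with weight $\zeta$ of the uniform law, and call the results $\nu_a$.

Every $Q=Q_{f_2}$ is then within $5\zeta$ of some $\nu_a$, and $\nu_a\ge\zeta q^{-n_1}$ pointwise. For $x>y>0$ we have $x\log(x/y)\le(x-y)(1+\log(x/y))$. Summing over the points where $Q>\nu_a$ gives
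$$\mathrm{KL}(Q,\nu_a)\le5\zeta\big(1+n_1L+\log(1/\zeta)\big).$$
This is at most $e^{-Aq\ell}$ when $A'$ is large enough in terms of $A$. Finally, $\log K\le J\log(5/\zeta)$, which gives the stated bound on $\log\log K$. $\square$

## B Hiding a Family's Prior

We prove Lemma 3. Each family's prior will have a coarse part, which its tasks reveal, and a fine part, which they do not. The library links the two.

*Proof.* **Construction.** Let $\mathcal B$ be the set of $p\in F_1$ with $|p(x)-1/q|\le1/(2q)$ for all $x$. It is the central section, orthogonal to the diagonal, of a cube with volume $q^{-q}$ and diagonal $q^{-1/2}$. By the Brunn–Minkowski inequality it is the largest section in this direction, so its $(q-1)$-dimensional volume is at least $q^{1/2-q}$.

Let $A\ge4$ be a universal constant, chosen below. Let $\mathcal C$ be a maximal $A/\sqrt{n_1}$-separated subset of $\mathcal B$ in the Euclidean norm. Comparison of volumes gives
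$$|\mathcal C|\ge(c_0n_1/q)^{(q-1)/2}\ge4n_2,$$
where $c_0$ depends only on $A$.

For a centre $z\in\mathcal C$ and signs $s\in\{\pm1\}^{\lfloor q/2\rfloor}$, put
$$p_{z,s}=z+\frac1{\sqrt{qn_1}}\sum_is_i(e_{2i-1}-e_{2i}),$$
where $e_1,\dots,e_q$ is the standard basis. The perturbation has norm at most $1/\sqrt{n_1}$, and all entries of $p_{z,s}$ lie in $[1/(4q),2/q]$. For laws with entries in this range,
$$\tfrac q8|p-p'|^2\le|\sqrt p-\sqrt{p'}|^2\le\mathrm{KL}(p,p')\le4q|p-p'|^2.\tag{9}$$

We use a library that ends at level 1. Nodes at level $j\ge3$ have $B_j=2^jn_j$ children. Each node at level 2 has one child for each $z\in\mathcal C$, carrying the prior $p_{z,s}$ with fresh uniform signs $s$. Let $\omega$ collect all the signs, and let $\alpha$ be the address map down to level 1. Let $p_\star$ be the prior of the family of $\star$, and put $H_0=\mathbb EH(p_\star)$.

**The learner's loss.** The family of $\star$ shares its address with another family with probability at most $n_2/|\mathcal C|+\sum_{j\ge3}2^{-j}\le1/2$. Fix an $\alpha$ for which it does not. Then only the other $n_1-1$ leaves of this family carry information about its signs.

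Reveal all of these signs except $s_i$. By Eq. 9, the two possible laws $P_+,P_-$ of those leaves satisfy $\mathrm{KL}(P_+,P_-)\le32$. The expected posterior variance of $s_i$ is
$$\sum\frac{2P_+P_-}{P_++P_-}\ge\sum\min(P_+,P_-)\ge\tfrac12e^{-32}.$$
The last step is the Bretagnolle–Huber inequality $\sum\min(P_+,P_-)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$ [17]. Hiding the other signs again can only increase the expected variance.

Let $\bar p=\mathbb E[p_\star\mid X_-,\alpha]$. Summing over $i$ and using Eq. 9 gives $\mathbb E[\mathrm{KL}(p_\star,\bar p)\mid\alpha]\ge c_2q/n_1$, where $c_2>0$ is universal and does not depend on $A$. Therefore
$$H(X_\star\mid X_-)\ge H(X_\star\mid X_-,\alpha)=H_0+\mathbb E\,\mathrm{KL}(p_\star,\bar p)\ge H_0+\frac{c_2q}{2n_1}.\tag{10}$$

**Half a family identifies its centre.** Fix $\omega$ and a library node at level 2. Let $P_z$ be the law of $n_1/2$ draws from its child with centre $z$.

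For each integer $t\ge1$, at most $(2t+3)^q$ centres $z'$ satisfy $tA\le\sqrt{n_1}\,|z-z'|<(t+1)A$. The corresponding priors are at distance at least $tA/(2\sqrt{n_1})$ from the prior at $z$. By Eq. 9, each such $z'$ has $\sum\sqrt{P_zP_{z'}}\le e^{-qt^2A^2/128}$. The entropy of a uniform centre given the draws is therefore
$$\mathbb E\log\sum_{z'}\frac{P_{z'}}{P_z}\le2\,\mathbb E\log\sum_{z'}\sqrt{\frac{P_{z'}}{P_z}}\le2\sum_{t\ge1}\Big((2t+3)e^{-t^2A^2/128}\Big)^q\le\frac{c_2}4,\tag{11}$$
once $A$ is a large enough universal constant.

**The oracle's loss.** Let $V$ contain half the leaves of every family, and let $W$ contain the rest. By symmetry among the leaves and the chain rule,
$$\frac{N_k}2H(X_\star\mid X_-,\omega)\le H(X_V\mid X_W,\omega)\le\frac{N_k}2H_0+H(\alpha\mid X_W,\omega).$$
The indices of nodes at levels 2 and above have total entropy $N_k\sum_{j\ge3}(\log B_j)/N_{j-1}$. Given those indices, Eq. 11 bounds the remaining entropy by $c_2/4$ for each of the $N_k/n_1$ families. Hence
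$$H(X_\star\mid X_-,\omega)\le H_0+\frac{c_2}{2n_1}+2\sum_{j=3}^k\frac{\log(2^jn_j)}{N_{j-1}}.$$
Subtract this from Eq. 10 and apply Eq. 3. Since $q\ge2$, the lemma follows with $c_1=c_2/4$. $\square$
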